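# Shared Samples in Replicable Learning: A Characterization for Parametric Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semi-replicable learner (Hopkins, Impagliazzo and Ye, 2025) must return the same hypothesis on two independent datasets, but its two runs may share unlabeled points. To learn a class of VC dimension $d$ to accuracy $\alpha$, $O(d/\alpha)$ shared points suffice, and $\Omega(1/\alpha)$ are necessary unless none are needed at all.

We close this gap, class by class, for all semialgebraic classes and all neural networks with ReLU, sigmoid or softmax units. The answer is governed by the *grid dimension* $g$, the largest number of thresholds that the class can move independently.

1. **Upper bound:** every such class is learnable with $O(g/\alpha)$ shared samples, with an absolute constant.
2. **Lower bound:** every class needs $\Omega(g/\alpha)$. In expected error, the two bounds asymptotically match within a factor of two.
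3. **Depth is free:** a network with $W$ weights needs only $O(W/\alpha)$ shared samples at any depth. For ReLU networks, $\mathrm{poly}(W)$ labeled samples suffice to achieve this.

The same characterization holds for the public data needed in differentially private learning.

## 1 Introduction

A learning algorithm is *replicable* [ILPS22] if two runs with the same random seed and independent data are likely to return the same hypothesis. Only classes of finite Littlestone dimension admit such learners [ALMM19, BGH+23], which already excludes thresholds on the line. Hopkins, Impagliazzo and Ye [HIY25] showed that the obstruction disappears when the runs also have some unlabeled data in common.

**Definition 1.1 (Semi-Replicability [HIY25]).** An algorithm $\mathcal A$ with $n$ shared and $m$ labeled samples is $\rho$-semi-replicable if, for every distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$,
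$$\Pr_{U\sim \mathcal D_{\mathcal X}^n,\;S,S'\sim\mathcal D^m,\;r}\big[\mathcal A(S;U,r)\ne\mathcal A(S';U,r)\big]\le\rho .$$

The shared sample is the data that must be published for someone else to reproduce the result. It plays the same role as the public sample in *semi-private* learning [BNS13, ABM19]. In both models, the basic question is how small it can be.

For a class of VC dimension $d$ and infinite Littlestone dimension, the known bounds are $O(d/\alpha)$ and $\Omega(1/\alpha)$ [ABM19, HKLM22, HIY25]. Hopkins, Impagliazzo and Ye exhibited one class that needs about $d/\alpha$ shared samples, and asked whether every such class does. A contrived counterexample is easy to give: add finitely many shattered points to the class of thresholds. The substantive problem is to identify what shared data pays for, and how much of it natural classes need. We show that the following quantity gives the answer.

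**Definition 1.2 (Grid Dimension).** A *$(g,L)$-grid* in $\mathcal H$ consists of points $x_{i,a}$ for $i\in[g]$, $a\in[L]$, and hypotheses $h_b\in\mathcal H$ for $b\in\{0,\dots,L\}^g$, such that
$$h_b(x_{i,a})=+1\iff a\le b_i .$$
The *grid dimension* $\mathrm{gdim}(\mathcal H)$ is the largest $g$ such that $\mathcal H$ has a $(g,L)$-grid for every $L$.

Always $\mathrm{gdim}(\mathcal H)\le \mathrm{VC}(\mathcal H)$. The grid dimension is zero exactly when the Littlestone dimension is finite (see [ALMM19]).

### 1.1 Our Contributions

Our upper bound applies to *tame* classes (Definition 2.1). Informally, these have finitely many real parameters, and each label is decided by the signs of finitely many non-oscillating analytic functions of the parameters. Every semialgebraic class is tame. So is every feedforward architecture built from arithmetic, ReLU, sigmoid, tanh and softmax units.

**A characterization.** In the statements below, the confidence and replicability parameters are small constants.

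**Theorem 1.3 (Informal Theorems 3.1 and 5.1).** *Let $\mathcal H$ be tame with grid dimension $g$, and let $\alpha\le1/5$. The number of shared samples needed to learn $\mathcal H$ semi-replicably to accuracy $\alpha$ is $\Theta(g/\alpha)$, with absolute constants. The same holds for the number of public samples in $(\varepsilon,\delta)$-semi-private learning.*

The upper bound is agnostic and uses unlabeled shared points. The lower bound holds for every class, tame or not, even with realizable data and labeled shared points.

The constants are also close. With $n$ shared points and enough labeled data, our learner has expected excess error arbitrarily close to $g/(n+1)$, or better. When $n/g\to\infty$ and $\rho\to0$, no learner does better than $(1-o(1))\,g/(2n)$.

**Counting parameters.** The grid dimension is at most the number of real parameters, whereas the VC dimension also grows with the amount of computation performed on them. Theorem 1.3 therefore improves the best known bound for several standard classes. See Table 1.

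| Class | VC dimension | Shared samples |
|---|---|---|
| Halfspaces in $\mathbb R^p$ | $p+1$ | $\Theta(p/\alpha)$ |
| Intersections of $t\ge2$ halfspaces in $\mathbb R^p$, $p\ge4$ | $\Theta(pt\log t)$ [CMK19] | $\Theta(pt/\alpha)$ |
| ReLU networks, $W$ weights, depth $\ell$ | can be $\Omega(W\ell\log(W/\ell))$ [BHLM19] | $O(W/\alpha)$ |
| Sigmoid networks, $W$ weights | can be $\Omega(W^2)$ [KS97] | $O(W/\alpha)$ |
| The tests $\sum_{i<2^d}x_i\theta^i>0$, for $\theta\in\mathbb R$ | at least $d$ | $\Theta(1/\alpha)$ |

*Table 1: Consequences of Theorem 1.3, justified in Section 3.4. The previous upper bound in each row is the VC dimension divided by $\alpha$.*

**Labeled samples.** In Theorem 1.3 the labeled sample complexity is polynomial in $1/\alpha$, but the polynomial depends on $\mathcal H$. For semialgebraic classes, the parameter-counting bound can be attained at an explicit cost.

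**Theorem 1.4 (Informal Theorem 4.1).** *Suppose each label of a semialgebraic class is decided by the signs of $s$ polynomials of degree $\Delta$ in $k$ parameters. Then $O(k/\alpha)$ shared samples and $\mathrm{poly}(k,\log(s\Delta))\cdot\tilde O(\alpha^{-2})$ labeled samples suffice. This holds for semi-replicability, and also for pure differential privacy with constant $\varepsilon$.*

### 1.2 Technical Overview

#### 1.2.1 The Algorithm

The standard learner keeps one hypothesis for each labeling of the shared sample $U$, and then selects among these replicably. This fails when $|U|$ is below the VC dimension, since agreeing with the target on $U$ may mean nothing. We build the candidate list differently, in three steps.

**Finding the exact constraints.** The target parameter $\theta$ may lie exactly on the decision boundaries of many examples. These coincidences confine $\theta$ to an analytic set $V$. Descending chains of such sets have bounded length, so a large sample yields the same $V$ most of the time. Both runs can therefore find $V$ without shared data. Within $V$, the label of a typical example is constant near $\theta$.

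**Reducing to $g$ parameters.** This is the main step. The set $V$ may have very large dimension. At a generic point of $V$, consider the normals of all decision boundaries through that point. If they spanned more than $g$ dimensions, zooming in would reveal a grid of rank $g+1$. Moving orthogonally to all of them changes no label, once lower-dimensional exceptions are discarded. Hence the class restricted to $V$ can be replaced by boundedly many families with only $g$ parameters.

**Pinning each parameter with one point.** Start at the target and increase one parameter until the label of some point of $U$ is about to change. That point determines the parameter as a function of the others, up to boundedly many choices. After $g$ rounds we reach a hypothesis in a finite list that depends only on $U$ and the family. The list may be huge, but we never take a union bound over it. For a fixed target, at most $g$ points of $U$ influence the walk, so its expected error is at most $g/(n+1)$. The size of the list is paid for only in labeled samples.

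#### 1.2.2 The Lower Bound

Ramsey's theorem gives a subgrid on which the learner sees only the relative order of points. There, the local average of its output can change only next to one of its sample points. If two runs return the same hypothesis, each change must be next to a point that both runs have seen, that is, a shared point. The output is thus nearly constant between consecutive shared points, so it cannot locate any of the $g$ thresholds more precisely than $U$ does.

### 1.3 Conclusion and Open Questions

For tame classes, shared data pays only for independent thresholds. All other complexity can be paid for with data that is never published.

Our upper bound uses tameness throughout, and we do not claim it for arbitrary classes. Our learners are improper, and we make no claim about running time. Can they be made proper? Can one attain $O(g/\alpha)$ shared samples together with the explicit labeled complexity of Theorem 1.4? Finally, under pure privacy our results place the public cost of a semialgebraic class between $g/\alpha$ and $k/\alpha$, and it would be interesting to determine it exactly.

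### 1.4 Further Related Work

**Replicability and public data.** Semi-private learning originates in [BNS13]. The covering algorithm and the $\Omega(1/\alpha)$ lower bound are analyzed in [ABM19, HKLM22]. The case $g=0$ is the known learnability of Littlestone classes [BLM20, BGH+23].

The hard instance of [HIY25] is a product of thresholds, so the order of magnitude in our lower bound is essentially due to them. Our direct proof adapts the Ramsey method of [ALMM19] and gives explicit constants. Dharangutte and Sanyal [DS26] use independent thresholds to bound the sample complexity of fully private learning. Bassily, Moran and Nandi [BMN20] learn halfspaces from candidates supported on public points. Our first step resembles stability-based recovery of subspaces [SS21].

**Compression and o-minimality.** Johnson and Laskowski [JL10] showed that an o-minimal family with $k$ parameters compresses to $k$ points and bounded side information. Our pinning induction is a variant of their result, arranged so that the side information costs no shared samples. Its tail bound is the stable compression argument of [BHMZ20].

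Grids are the single-formula case of Shelah's IRD-patterns. Guingona and Hill [GH15] showed that, when all formulas are allowed, the depth of such patterns equals o-minimal dimension. We need grids made of the labels of $\mathcal H$ itself, and their rank can be far below the number of parameters. Section 4 borrows Jacobians and infinitesimals from roadmap algorithms [BPR06].

## 2 Preliminaries

Write $\mathrm{err}_{\mathcal D}(h)=\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]$, $\mathrm{OPT}=\inf_{h\in\mathcal H}\mathrm{err}_{\mathcal D}(h)$, and $\mathrm{dist}_\mu(h,h')=\Pr_{x\sim\mu}[h(x)\ne h'(x)]$. An *$(\alpha,\beta)$-learner* has error at most $\mathrm{OPT}+\alpha$ with probability at least $1-\beta$.

An algorithm is *$(\varepsilon,\delta)$-semi-private* if, for every $U$, all $S,S'$ differing in one example, and every event $E$,
$$\Pr[\mathcal A(S;U)\in E]\le e^\varepsilon\Pr[\mathcal A(S';U)\in E]+\delta .$$
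When there is no $U$, we say *private* and *replicable*.

**Tame geometry.** *Definable* means first-order definable, with real parameters, in $\mathbb R_{\mathrm{an},\exp}$, the real field with exponentiation and restricted analytic functions. A *definable family* consists of the fibers of one definable set or function. We use the following standard facts [vdDM94, vdD98].

* **Cells.** Given finitely many definable sets and functions, the ambient space has a finite partition into cells, compatible with the sets, on which the functions are analytic. A cell of dimension $e$ is a connected analytic submanifold, and a coordinate projection maps it homeomorphically onto an open subset of $\mathbb R^e$. Fibers of cells are cells, so such decompositions exist uniformly in a definable family, with boundedly many cells.
* **Dimension.** A definable subset of an $e$-dimensional cell has empty interior in it if and only if it has dimension less than $e$. The frontier $\overline A\setminus A$ of a nonempty definable set has smaller dimension than $A$. A definable $C^1$ map of rank at most $g$ on an open set has an image of dimension at most $g$.
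* **Choice.** One can definably select an element from each nonempty member of a definable family, and a representative from each class of a definable equivalence relation.

Definable sets are Borel, which gives the measurability needed below.

**Definition 2.1 (Tame Class).** A class $\mathcal H=\{h_\theta:\theta\in\Theta\}$, with $\Theta\subseteq\mathbb R^k$ and domain $\mathcal X\subseteq\mathbb R^p$, is *tame* if $(\theta,x)\mapsto h_\theta(x)$ is definable and there are definable functions $f_1,\dots,f_s:\mathbb R^k\times\mathcal X\to\mathbb R$ such that, for every $x$:

1. each $f_j(\cdot,x)$ is real analytic on $\mathbb R^k$;
2. $h_\theta(x)$ depends on $\theta$ only through the signs, in $\{-,0,+\}$, of $f_1(\theta,x),\dots,f_s(\theta,x)$.

Semialgebraic classes are tame by quantifier elimination. For a network, take the $f_j$ to be the output and the ReLU inputs, computed under each fixed on/off pattern of the ReLUs.

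**Replicable and private tools.**

**Lemma 2.2 (Heavy Hitters [ILPS22, KKMV23, BNS16]).** *There is a $\rho$-replicable algorithm that takes $\mathrm{poly}(1/\nu,1/\rho,\log(1/\beta))$ samples from any distribution $Q$ and returns a set of size $O(1/\nu)$. With probability $1-\beta$, the set contains every $z$ with $Q(z)\ge\nu$. An $(\varepsilon,\delta)$-private algorithm gives the same guarantee with $\mathrm{poly}(1/\nu,1/\varepsilon,\log(1/(\beta\delta)))$ samples.*

**Lemma 2.3 (Finite Classes [BGH+23, Theorem 5.13], [KLN+11]).** *A finite class $\Lambda$ has a $\rho$-replicable agnostic $(\alpha,\beta)$-learner and an $(\varepsilon,0)$-private one, with respective sample complexities*
$$O\!\left(\frac{\log^2|\Lambda|+\log\frac1{\rho\beta}}{\alpha^2\rho^2}\log^3\frac2\rho\right)\qquad\text{and}\qquad O\!\left(\Big(\frac1{\alpha^2}+\frac1{\alpha\varepsilon}\Big)\log\frac{2|\Lambda|}\beta\right).$$

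## 3 Semi-Replicable Learning of Tame Classes

**Theorem 3.1 (Formal Theorem 1.3, Upper Bound).** *Let $\mathcal H$ be tame with grid dimension $g$. Let $n\ge2g$ and $\eta,\beta,\rho\in(0,1)$. There is a $\rho$-semi-replicable algorithm with $n$ shared unlabeled samples and $\mathrm{poly}_{\mathcal H}(1/\eta,1/\rho,\log(1/\beta),\log(n+2))$ labeled samples such that, for every $\mathcal D$, with probability at least $1-\beta$ its output has error at most*
$$\mathrm{OPT}+3\eta+Y .$$
*Here $Y\ge0$ is a random variable determined by the shared sample, and*
$$\mathbb E[Y]\le\frac g{n+1},\qquad \Pr[Y>\alpha]\le4^ge^{-\alpha n/4}\quad\text{for all }\alpha>0 .$$
*For $\varepsilon,\delta\in(0,1)$, an $(\varepsilon,\delta)$-semi-private algorithm gives the same guarantee, with $1/\rho$ replaced by $\log(2/\delta)/\varepsilon$.*

In particular, $O((g+\log(1/\beta))/\alpha)$ shared samples suffice for $(\alpha,\beta)$-learning, and none are needed when $g=0$.

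The algorithm rests on three propositions. Let $Z_{j,x}=\{\theta\in\mathbb R^k:f_j(\theta,x)=0\}$, and let $\mathcal V$ consist of all finite intersections of these *zero sets*, including $\mathbb R^k$. For a marginal $\mu$ and a tuple $J=(J_1,\dots,J_K)$ of subsets of $[s]$, let $Q_{\mu,J}$ be the law of the set
$$\bigcap_{i\le K}\ \bigcap_{j\in J_i}Z_{j,x_i},\qquad (x_1,\dots,x_K)\sim\mu^K .$$
Say that $x$ is *steady at $\theta$ in $V$* if $\theta'\mapsto h_{\theta'}(x)$ is constant on a neighborhood of $\theta$ in $V\cap\Theta$.

**Proposition 3.2 (Exact Constraints).** *There are $K\ge1$ and $c_0>0$, depending only on $\mathcal H$, with the following properties. Every member of $\mathcal V$ is an intersection of at most $K$ zero sets, so $\mathcal V$ is a definable family. Moreover, for every $\mu$, $\theta\in\Theta$ and $\eta\in(0,1)$, there are $J$ and $V\in\mathcal V$ with $\theta\in V$ such that:*

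1. *$Q_{\mu,J}(V)\ge(c_0\eta)^K$;*
2. *with probability at least $1-\eta$, a point $x\sim\mu$ is steady at $\theta$ in $V$.*

**Proposition 3.3 (Reduction to $g$ Parameters).** *Let $(V_c)_c$ be a definable family of subsets of $\Theta$. There are finitely many definable functions $G_i(c,u,x)\in\{\pm1\}$, with $u\in\mathbb R^g$, such that for every $c$ and $\theta\in V_c$, some pair $(i,u)$ satisfies*
$$G_i(c,u,x)=h_\theta(x)\quad\text{for all $x$ that are steady at $\theta$ in $V_c$.}$$

**Definition 3.4 (Pinning Scheme).** A *pinning scheme of size $g$* for a class $\mathcal G$ assigns a finite list of hypotheses $\Lambda(U)$ to each finite $U\subseteq\mathcal X$. For every $h\in\mathcal G$, there must be maps $U\mapsto \hat h_U\in\Lambda(U)$ and $U\mapsto P(U)\subseteq U$ such that:

1. $\hat h_U$ agrees with $h$ on $U$;
2. $|P(U)|\le g$, and $\hat h_{U'}=\hat h_U$ whenever $P(U)\subseteq U'\subseteq U$.

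We call the points of $P(U)$ *pins*. The two maps may depend on $h$, but the list may not.

**Proposition 3.5 (Pinning).** *Let $G(c,u,x)\in\{\pm1\}$ be definable, with $u\in\mathbb R^g$. There is a constant $B$ such that, for every $c$, the class $\{G(c,u,\cdot):u\in\mathbb R^g\}$ has a pinning scheme of size $g$ with $|\Lambda(U)|\le(B(|U|+1))^g$.*

We prove these propositions in Sections 3.1–3.3. First we record why pinning is useful.

**Lemma 3.6.** *In a pinning scheme of size $g$, fix $h$ and let $U\sim\mu^n$ with $n\ge2g$. Then $Y=\mathrm{dist}_\mu(\hat h_U,h)$ satisfies $\mathbb E[Y]\le g/(n+1)$ and $\Pr[Y>\alpha]\le4^ge^{-\alpha n/4}$.*

*Proof.* Draw $n+1$ points. If deleting the $i$-th leaves all pins present, then the hypothesis is unchanged, and so it is correct on the deleted point. This fails for at most $g$ indices. Exchangeability gives the first bound, which also settles the case $g=0$.

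For $g\ge1$, split the $n$ draws into $2g$ blocks of size at least $n/(4g)$. Some $g$ blocks contain all the pins. The hypothesis computed from those blocks equals $\hat h_U$, and is therefore correct on the remaining draws, of which there are at least $n/4$. For a fixed choice of $g$ blocks, the probability that their hypothesis is more than $\alpha$ from $h$ and yet correct on the remaining draws is at most $e^{-\alpha n/4}$. There are at most $4^g$ choices. ∎

Apply Proposition 3.3 to the family $\{V\cap\Theta:V\in\mathcal V\}$, and definably fix an index $c(V)$ for each set $V$.

> **Algorithm 1.** *Input:* a shared sample $U$ and labeled samples from $\mathcal D$, with marginal $\mu$.
>
> 1. For each of the $2^{sK}$ tuples $J$, use fresh examples to draw from $Q_{\mu,J}$, and run Lemma 2.2 with $\nu=(c_0\eta)^K$. Let $\mathcal L$ be the union of the outputs.
> 2. For each $V\in\mathcal L$ and each $i$, form the list that Proposition 3.5 assigns to $U$ for the family $G_i(c(V),\cdot,\cdot)$. Let $\Lambda$ be the union of these lists, together with the constant hypothesis $+1$.
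> 3. Run Lemma 2.3 on $\Lambda$ with accuracy $\eta$ and fresh examples, and return its output.

*Proof of Theorem 3.1.* Divide $\rho$ and $\beta$ equally among the $2^{sK}+1$ calls to Lemmas 2.2 and 2.3.

**Replicability and privacy.** If the calls in Step 1 replicate, both runs have the same $\mathcal L$. Since $U$ is shared, they then have the same $\Lambda$. A union bound including Step 3 gives $\rho$-semi-replicability. With the private subroutines, each labeled example enters only one private call, so the algorithm is $(\varepsilon,\delta)$-semi-private.

**Correctness.** Fix $\theta$ with $\mathrm{err}_{\mathcal D}(h_\theta)\le\mathrm{OPT}+\eta$, and take $V$ from Proposition 3.2. By Proposition 3.3, some $h=G_i(c(V),u,\cdot)$ has $\mathrm{dist}_\mu(h,h_\theta)\le\eta$. None of these choices depends on $U$, so Lemma 3.6 applies to $Y=\mathrm{dist}_\mu(\hat h_U,h)$. If the subroutines succeed, then $V\in\mathcal L$ and $\hat h_U\in\Lambda$. The output then has error at most
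$$\mathrm{err}_{\mathcal D}(\hat h_U)+\eta\le\mathrm{OPT}+3\eta+Y.$$

**Sample complexity.** We have $1/\nu=O_{\mathcal H}(\eta^{-K})$ and $|\Lambda|=O_{\mathcal H}(\eta^{-K}(n+1)^g)$. The stated bound follows from Lemmas 2.2 and 2.3. ∎

### 3.1 Finding the Exact Constraints

**Lemma 3.7.** *There is $K\ge1$ such that, for any zero sets $Z_1,Z_2,\dots$, the sequence $\mathbb R^k\supseteq Z_1\supseteq Z_1\cap Z_2\supseteq\cdots$ strictly decreases at most $K$ times.*

*Proof.* We show by induction on $e$ that such a bound holds uniformly when the starting set ranges over any definable family of sets of dimension at most $e$. For empty sets there is nothing to prove.

Split the starting set into boundedly many cells. Each strict decrease occurs in one of them, so it suffices to treat a cell $C$. At its first decrease, $C$ is replaced by $C\cap Z$ for a zero set $Z\not\supseteq C$. This is the zero set of a nonzero analytic function on a connected analytic manifold. It has empty interior in $C$, and hence dimension less than $e$. These sets $C\cap Z$ form a definable family, so the induction hypothesis bounds the number of later decreases. ∎

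*Proof of Proposition 3.2.* By Lemma 3.7, any finite intersection of zero sets equals the intersection of at most $K$ of them. Let $\mathrm{rk}(V)$ be the greatest length of a strictly decreasing chain in $\mathcal V$ from $\mathbb R^k$ to $V$. Then $0\le\mathrm{rk}(V)\le K$, and $V'\subsetneq V$ implies $\mathrm{rk}(V')>\mathrm{rk}(V)$.

For a sample $T$, let $V(T)$ be the intersection of those $Z_{j,x}$, $x\in T$, that contain $\theta$. The expectation of $\mathrm{rk}\,V(T)$ is nondecreasing in the sample size. Hence for some $t=2^i\lceil K/\eta\rceil$ with $0\le i<8K$, independent samples $T,T'\sim\mu^t$ satisfy
$$\Pr[V(T\cup T')\ne V(T)]\le\mathbb E\big[\mathrm{rk}\,V(T\cup T')-\mathrm{rk}\,V(T)\big]\le\tfrac18 .$$
By symmetry, $\Pr[V(T)=V(T')]\ge3/4$. Averaging over $T'$ gives a fixed $V\ni\theta$ with $\Pr[V(T)=V]\ge3/4$.

When $V(T)=V$, some $K$ positions of $T$ and some tuple $J$ generate $V$. A union bound gives
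$$\tfrac34\le t^K2^{sK}\max_JQ_{\mu,J}(V).$$
Since $t\le2^{8K}K/\eta$, the first item follows.

Call $x$ *bad* if some $Z_{j,x}$ contains $\theta$ but does not contain $V$. A sample with a bad point has $V(T)\ne V$. Thus $(1-\mu(\text{bad}))^t\ge3/4$, and so $\mu(\text{bad})\le1/t\le\eta$. If $x$ is not bad, each $f_j(\cdot,x)$ is either nonzero at $\theta$ or identically zero on $V$. All signs are then constant near $\theta$ in $V$, so $x$ is steady. ∎

### 3.2 Reducing to $g$ Parameters

Let $O\subseteq\mathbb R^e$ be open and let $(F_\theta)_{\theta\in O}$ be a definable family of hypotheses. Put $W_x=\{\theta\in O:F_\theta(x)=+1\}$, and let $W_x^\circ$ be the interior of the closure of $W_x$ in $O$. Define the *regularized* family by
$$F^\circ_\theta(x)=+1\iff\theta\in W_x^\circ .$$
It is definable, and $F^\circ_\theta(x)=F_\theta(x)$ whenever the label of $x$ is constant near $\theta$.

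**Lemma 3.8.** *Suppose $\{F_\theta:\theta\in O\}$ has grid dimension at most $g$. Let $\pi:O\to\mathbb R^e$ be definable, with $\pi(\theta)=\pi(\theta')$ whenever $F^\circ_\theta=F^\circ_{\theta'}$. Then $\pi$ is $C^1$ and has rank at most $g$ on a dense open subset of $O$.*

*Proof.* We may assume $e\ge1$. Call a unit vector $v$ a *normal at $\theta$* if there are $x\in\mathcal X$ and $C\ge1$ such that the ball of radius $1/C$ about $\theta$ lies in $O$ and, on this ball,
$$F_{\theta'}(x)=\mathrm{sign}\langle v,\theta'-\theta\rangle\quad\text{whenever}\quad|\langle v,\theta'-\theta\rangle|>C\|\theta'-\theta\|^2. \tag{1}$$
Condition (1) persists when $C$ is increased. Let $N(\theta)$ be the span of the normals at $\theta$. These spaces form a definable family.

**Step 1: The set where $\dim N(\theta)>g$ has empty interior.** Suppose otherwise. By definable choice and cell decomposition, on some open ball there are linearly independent normals $v_1(\theta),\dots,v_{g+1}(\theta)$ that vary continuously, with witnesses $x_i(\theta)$ and one common constant $C$. Let $\theta_0$ be the center of the ball, and choose vectors $w_j$ with $\langle v_i(\theta_0),w_j\rangle=\mathbf 1[i=j]$.

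Fix $L$. For small $\lambda>0$, $a\in[L]$ and $b\in\{0,\dots,L\}^{g+1}$, set
$$\theta_{i,a}=\theta_0+\lambda(a-\tfrac12)w_i,\qquad x_{i,a}=x_i(\theta_{i,a}),\qquad\theta_b=\theta_0+\lambda\sum_jb_jw_j .$$
As $\lambda\to0$,
$$\langle v_i(\theta_{i,a}),\theta_b-\theta_{i,a}\rangle=\lambda(b_i-a+\tfrac12)+o(\lambda),\qquad\|\theta_b-\theta_{i,a}\|^2=O(\lambda^2).$$
For small enough $\lambda$, (1) shows that $F_{\theta_b}(x_{i,a})=+1$ exactly when $a\le b_i$. This is a $(g+1,L)$-grid. Since $L$ was arbitrary, we have a contradiction.

**Step 2: Moving orthogonally to $N$.** Let $\Pi(\theta)$ be the orthogonal projection onto $N(\theta)^\perp$. By Step 1 and cell decomposition, there is a dense open $O'\subseteq O$ on which $\dim N\le g$ and both $\pi$ and $\Pi$ are analytic.

Fix $\theta_0\in O'$ and $w\in N(\theta_0)^\perp$. Let $\Phi_t$ be the flow of the vector field $\theta\mapsto\Pi(\theta)w$ on $O'$. It is defined on an open ball $A\ni\theta_0$ for $|t|\le t_0$. We will show that
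$$W_x^\circ\cap A=\Phi_t^{-1}(W_x^\circ)\cap A\qquad\text{for all }x\in\mathcal X,\ |t|\le t_0. \tag{2}$$
Given (2), $F^\circ_{\Phi_t(\theta_0)}$ does not depend on $t$, and so neither does $\pi(\Phi_t(\theta_0))$. Differentiating at $t=0$ gives $d\pi_{\theta_0}(w)=0$. Thus $d\pi_{\theta_0}$ vanishes on $N(\theta_0)^\perp$ and has rank at most $g$, as required.

**Step 3: Proof of (2).** Fix $x$, and take a cell decomposition compatible with $O$ and $W_x$. Let $\Sigma$ be the closure of the union of the cells of dimension at most $e-2$ and the frontiers of the cells of dimension $e-1$. Then $\dim\Sigma\le e-2$.

Each point of $O\setminus\Sigma$ lies either in an open cell or in a cell of dimension $e-1$. In the second case, that cell splits a small neighborhood into two sides, and the label of $x$ is constant on each side. Let $\Gamma$ be the set of points of $O\setminus\Sigma$ at which the two sides have different labels. Then:

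* $\Gamma$ is an analytic hypersurface, closed in $O\setminus\Sigma$.
* At each point of $\Gamma$, the unit normal pointing to the positive side satisfies (1). Hence our vector field is tangent to $\Gamma$.
* $\theta\mapsto F^\circ_\theta(x)$ is locally constant on $O\setminus(\Sigma\cup\Gamma)$.

Consider the trajectories $\{\Phi_t(\theta):|t|\le t_0\}$ for $\theta\in A$. Those that meet $\Sigma$ start in a null set, because their starting points lie in a smooth image of finitely many manifolds of dimension at most $e-1$. Along a trajectory that avoids $\Sigma$, the set of times spent in $\Gamma$ is closed. It is also open, by tangency and uniqueness of solutions to the differential equation. Such a trajectory therefore meets $\Gamma$ only if it starts in the null set $\Gamma$.

So almost every trajectory avoids $\Sigma\cup\Gamma$, and the regularized label of $x$ is constant along it. The two open sets in (2) thus differ by a null set, which means that they have the same closure in $A$. Each equals the interior of its closure in $A$, because $W_x^\circ$ has this property in $O$ and $\Phi_t$ is a homeomorphism onto an open set. Hence they are equal. ∎

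*Proof of Proposition 3.3.* We use induction on $e=\max_c\dim V_c$, starting from a family of empty sets. A point that is steady at $\theta$ in $V_c$ remains steady in every subset containing $\theta$. We may therefore split the family into finitely many pieces and treat them separately.

By cell decomposition and induction, we may assume that a fixed coordinate projection identifies each nonempty $V_c$ with an open subset of $\mathbb R^e$. Let $F_{c,\theta}$ denote the hypotheses in these coordinates. For each $c$ they form a subclass of $\mathcal H$, and so have grid dimension at most $g$.

By definable choice, there is a definable map $(c,\theta)\mapsto\pi_c(\theta)\in V_c$ that selects one representative from each class of the relation $F^\circ_{c,\theta}=F^\circ_{c,\theta'}$. Let $O_c$ be the set of points near which $\pi_c$ is $C^1$ of rank at most $g$. This family is definable. By Lemma 3.8, $V_c\setminus O_c$ has dimension less than $e$, so the induction hypothesis handles it.

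The sets $\pi_c(O_c)$ have dimension at most $g$. Decomposing them uniformly into cells and inverting the coordinate projections gives finitely many partial definable maps $u\mapsto\psi_i(c,u)$ on $\mathbb R^g$ whose images cover $\pi_c(O_c)$. Set
$$G_i(c,u,x)=F^\circ_{c,\psi_i(c,u)}(x),$$
with value $+1$ where $\psi_i$ is undefined. Given $\theta\in O_c$, choose $(i,u)$ with $\psi_i(c,u)=\pi_c(\theta)$. Then $G_i(c,u,\cdot)=F^\circ_{c,\theta}$, which agrees with $F_{c,\theta}$ at every steady point. ∎

### 3.3 Pinning the Parameters

*Proof of Proposition 3.5.* We use induction on $g$. For $g=0$, the list consists of the single hypothesis $G(c,\cdot)$.

For $g\ge1$, write $u=(u',t)$ with $t\in\mathbb R$. By cell decomposition, there is a constant $b$ such that each function $t\mapsto G(c,u',t,x)$ fails to be locally constant at no more than $b$ points. Let $t_j(u',x)$ be the $j$-th of these *breakpoints*, or $0$ if there are fewer than $j$. We suppress its dependence on $c$. Consider the following families of hypotheses in the variable $y\in\mathcal X$, with parameter $u'\in\mathbb R^{g-1}$:
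$$\lim_{t\to\infty}G(c,u',t,y),\qquad G\big(c,u',t_j(u',x),y\big),\qquad\lim_{t\uparrow t_j(u',x)}G(c,u',t,y). \tag{3}$$
They form one definable family, indexed by $c,x,j$ and the three types, so the induction hypothesis applies. Define $\Lambda(U)$ as the union of the lists that the at most $2b|U|+1$ families (3) with $x\in U$ assign to $U$. This gives the size bound.

Now fix a target $h=G(c,u',t,\cdot)$, and let
$$\tau(x)=\inf\{t'>t:G(c,u',t',x)\ne h(x)\}\in[t,\infty].$$
If $\tau$ is infinite throughout $U$, choose the first family in (3). Otherwise let $x\in U$ minimize $\tau$, with ties broken lexicographically, and make $x$ a pin. Then $\tau(x)$ is a breakpoint $t_j(u',x)$. Choose the second family if $\tau(x)=t$, and the third if $\tau(x)>t$.

In each case, the member of the chosen family with parameter $u'$ agrees with $h$ on $U$. Apply the induction hypothesis to this member to obtain $\hat h_U$ and at most $g-1$ further pins. Deleting points that are not pins changes neither the chosen family nor, by induction, the final hypothesis. For each fixed sample size, the whole construction is definable. ∎

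### 3.4 Examples

A tame class is a finite union of definable families with at most $\dim\Theta$ parameters. By Proposition 3.5, it has $O(N^{\dim\Theta})$ labelings of any $N$ points. A $(g,L)$-grid has $(L+1)^g$ labelings of $gL$ points, so
$$\mathrm{gdim}(\mathcal H)\le\dim\Theta .$$
This gives all the upper bounds in Table 1, after normalizing the coefficients of each halfspace.

For the lower bound on intersections, take $t$ distinct halfspaces that contain the unit ball and are tangent to it. Near each point of tangency, choose $p$ affinely independent points of the tangent hyperplane, and a short normal segment through each. A small perturbation of that hyperplane cuts its $p$ segments at any prescribed positions, and leaves all other segments inside its halfspace. Hence the grid dimension is $pt$. The case $t=1$ gives halfspaces.

In the last row of the table, linear polynomials give arbitrarily long thresholds. Interpolation at $2^d$ values of $\theta$ gives $d$ shattered points.

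## 4 Polynomially Many Labeled Samples

**Theorem 4.1 (Formal Theorem 1.4).** *Let $\mathcal H$ be semialgebraic, and suppose that in Definition 2.1 each $f_j(\cdot,x)$ is a polynomial of degree at most $\Delta\ge2$, with coefficients semialgebraic in $x$. Then $\mathcal H$ has a pinning scheme of size $k$ with*
$$|\Lambda(U)|\le2^{k^2}\big(\Delta(4s|U|+3)\big)^k .$$
*Consequently, with $O((k+\log(1/\beta))/\alpha)$ shared unlabeled samples, $\mathcal H$ has a $\rho$-semi-replicable agnostic $(\alpha,\beta)$-learner and an $(\varepsilon,0)$-semi-private one. Writing $D=k^2+k\log(s\Delta)$, their labeled sample complexities are*
$$\tilde O\!\left(\frac{D^2}{\alpha^2\rho^2}\right)\qquad\text{and}\qquad\tilde O\!\left(\frac D{\alpha^2}+\frac D{\alpha\varepsilon}\right),$$
*where $\tilde O$ hides factors polylogarithmic in $k/(\alpha\beta\rho)$.*

For a ReLU network with $W$ weights, one can take $s\le W2^W$ and $\Delta=O(W)$. Thus $D=O(W^2)$ at every depth.

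*Proof.* The learning guarantees follow from Lemmas 3.6 and 2.3, so it suffices to construct the scheme. We use the implicit function theorem, Sard's theorem and Bézout's bound over real closed fields [BCR98].

**Infinitesimals.** Let $R_0$ be the real closure of $\mathbb R(\sigma)$, and let $R_j$ be the real closure of $R_{j-1}(\xi_j)$ for $j\in[k]$. Each new element is positive and smaller than every positive element of the preceding field.

For $\theta\in R_k^k$, define $\tilde h_\theta(x)$ by the sign rule of $\mathcal H$, treating $f_j(\theta,x)$ as zero when its absolute value is at most $\sigma$. Unrealized sign patterns receive the label $+1$. For real $\theta\in\Theta$ we have $\tilde h_\theta=h_\theta$.

**The walk.** Fix a target $\theta^0\in\Theta$, and let $\mathcal F$ be the polynomials $f_j(\cdot,x)$ with $x\in U$. We construct points $\theta^j\in R_j^k$, real polynomials $q_j$ and values $c_j\in R_j$. Put $\mathsf J_0=1$ and $\mathsf J_j=\det(\partial q_a/\partial\theta_b)_{a,b\le j}$. We maintain three conditions:

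1. $\theta^j$ agrees with $\theta^0$ in coordinates $j+1,\dots,k$.
2. $q_i(\theta^j)=c_i$ for $i\le j$, and $\mathsf J_j(\theta^j)\ne0$.
3. For $f\in\mathcal F$, both $f\pm\sigma$ have the same nonzero signs at $\theta^j$ as at $\theta^0$.

At step $j$, consider the *guards*
$$|\mathsf J_{j-1}(\theta)|\ge\xi_j,\qquad\|\theta\|^2\le1/\xi_j,\qquad|f(\theta)\pm\sigma|\ge\xi_j\quad(f\in\mathcal F).$$
They hold strictly at $\theta^{j-1}$, since its coordinates lie in $R_{j-1}$. Keep the coordinates after $j$ fixed. Wherever $\mathsf J_{j-1}\ne0$, the equations $q_i=c_i$ for $i<j$ locally define a curve over $R_j$, parametrized by $\theta_j$. Follow this curve from $\theta^{j-1}$ in the direction of increasing $\theta_j$.

Some guard must become tight. Otherwise the maximal branch would be bounded, and would have a limit at which $\mathsf J_{j-1}\ne0$, so it could be extended. Let $\theta^j$ be the first point at which a guard is tight. Break ties by a fixed order on the guards, ordering sample points lexicographically. If the selected guard comes from $x\in U$, make $x$ a pin. That guard gives an equation $q_j=c_j$ with
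$$q_j\in\{\mathsf J_{j-1},\|\theta\|^2\}\cup\mathcal F,\qquad c_j\in\{\pm\xi_j,\ 1/\xi_j,\ \pm\sigma\pm\xi_j\}.$$

Conditions 1 and 3 and the equations in condition 2 hold by construction. Each $c_i$ is transcendental over $R_{i-1}$, so $c_1,\dots,c_j$ are algebraically independent over $\mathbb R$. With the later coordinates fixed at their real values, $(q_1,\dots,q_j)$ is a real polynomial map in $j$ variables. By Sard's theorem, a nonzero real polynomial vanishes on its critical values, and this remains true over $R_j$ by transfer. Hence $(c_1,\dots,c_j)$ is a regular value, and $\mathsf J_j(\theta^j)\ne0$.

Set $\hat h_U=\tilde h_{\theta^k}$. By condition 3 it agrees with the target on $U$. There are at most $k$ pins, and deleting other points leaves the walk unchanged. Sign conditions in these infinitesimals are first-order conditions over $\mathbb R$ ("for all small $\sigma$, for all small $\xi_1$, …"), so the construction is measurable.

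**The list.** Each step has at most $4s|U|+3$ possible equations, regardless of the target. Let $\Lambda(U)$ contain $\tilde h_\theta$ for every nonsingular solution $\theta$ of every resulting system. Since $\deg\mathsf J_{j-1}\le\sum_{i<j}\deg q_i$, induction gives $\deg q_j\le2^{j-1}\Delta$. By Bézout's bound, each system has at most $2^{k^2}\Delta^k$ nonsingular solutions. ∎

## 5 Lower Bounds for Shared Samples

**Theorem 5.1 (Formal Theorem 1.3, Lower Bound).** *Let $\mathcal H$ be any class with $\mathrm{gdim}(\mathcal H)\ge g\ge1$. Let $\mathcal A$ use $n$ shared labeled samples and any finite number $m$ of other labeled samples. Suppose $\mathcal A$ is $\rho$-semi-replicable, or is $(\varepsilon,\delta)$-semi-private with $\varepsilon<\infty$ and $m\delta\le\rho$.*

1. *If $\mathcal A$ is an $(\alpha,\beta)$-learner on realizable distributions and $\alpha\le1/5$, then*
$$n\ge(1-\beta-\rho)\,\frac g{10\alpha}.$$
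2. *The supremum of its expected error over realizable distributions is at least*
$$\frac g{2(n+1)}\Big(1-e^{-(n+1)/g}-\sqrt{2\rho}\Big).$$

*Proof.* Let $M$ be large and put $w=M^6$. All $o(1)$ terms refer to $M\to\infty$ with $\mathcal A$ fixed.

**Step 1: A homogeneous subgrid.** Take a $(g,L)$-grid, and say that $x_{i,a}$ has *line* $i$ and *position* $a$. For labeled samples $S,U$ from the grid and grid points $z,z'$, consider
$$\mathbb E_r[h(z)h(z')],\qquad h=\mathcal A(S;U,r),$$
rounded down to a multiple of $1/w$. The *pattern* of $(S,U,z,z')$ records its labels, its lines, and the relative order of its positions, including equalities. Color each set of at most $m+n+2$ positions by the rounded values of all patterns that use exactly those positions. The number of colors does not depend on $L$. By Ramsey's theorem, for large $L$ there is a set of $2gMw$ positions on which the rounded value depends only on the pattern.

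Divide these positions into $g$ consecutive stretches, and assign the $i$-th stretch to line $i$. Divide the resulting points of line $i$ into consecutive blocks $B_{i,1},\dots,B_{i,2M}$ of size $w$. Let $\mathcal D$ be uniform on all the blocks, with label $+1$ on $B_{i,j}$ for $j\le M$ and label $-1$ otherwise. By the definition of a grid, $\mathcal D$ is realizable.

**Step 2: The output changes only near its data.** Let $\bar h_{i,j}$ be the average of $h$ on $B_{i,j}$. Say that $h$ *jumps* at $(i,j)$ if $|\bar h_{i,j}-\bar h_{i,j+1}|>M^{-2}$. Say that a sample *touches* $(i,j)$ if it meets $B_{i,j}\cup B_{i,j+1}$.

Fix $S,U$, and suppose neither touches $(i,j)$. All pairs of distinct points in these two blocks, listed in increasing order, give the same pattern. Their correlations therefore lie in one interval $[\kappa,\kappa+1/w]$ with $\kappa\ge-1$. Expanding the square,
$$\mathbb E_r\big[(\bar h_{i,j}-\bar h_{i,j+1})^2\big]\le\frac{2w+2w(w-1)(\kappa+1/w)-2w^2\kappa}{w^2}\le\frac6w .$$
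By Markov's inequality and a union bound over fewer than $2gM$ places,
$$\Pr_r[\mathcal A(S;U,r)\text{ jumps at a place touched by neither $S$ nor $U$}]\le\frac{12g}M. \tag{4}$$

**Step 3: The output changes only near shared data.** Let $E$ be the event that the output jumps at a place not touched by $U$. We claim that $\Pr[E]\le\rho+o(1)$.

In the replicable case, independent samples $S,S'$ touch a common place with probability $O(m^2/M)$. Suppose they do not, the two outputs are equal, and the event in (4) occurs in neither run. A jump not touched by $U$ would have to be touched by both $S$ and $S'$, so there is no such jump.

In the private case, fix $l\in[m]$. Let $E_l$ be the set of hypotheses that jump at a place touched by the $l$-th point of $S$ but not by $U$. Let $S^l$ be $S$ with that point resampled. The original point and $S^l$ touch a common place with probability $O(m/M)$, so (4) gives $\Pr[\mathcal A(S^l;U)\in E_l]=o(1)$. Applying privacy for fixed $S,S^l,U$ and then averaging gives $\Pr[\mathcal A(S;U)\in E_l]\le\delta+o(1)$. Summing over $l$ and using (4) again proves the claim.

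**Step 4: The error.** Let $R_i\le M$ be the largest integer such that $U$ misses $B_{i,M-R_i+1},\dots,B_{i,M+R_i}$. For integers $0\le R\le M$,
$$\Pr[R_i\ge R]=\Big(1-\frac R{gM}\Big)^n. \tag{5}$$
Outside $E$, the averages of the output $h$ on these $2R_i$ blocks differ by at most $2/M$. Pair each positive block with a negative one. The fractions of errors in a pair sum to at least $1-1/M$, and each block has mass $1/(2gM)$. Thus, outside $E$,
$$\mathrm{err}_{\mathcal D}(h)\ge\Big(1-\frac1M\Big)Z,\qquad Z=\frac1{2gM}\sum_{i=1}^gR_i .$$

For the first item, take $R=\lceil5\alpha M\rceil$. By (5), $\Pr[R_i<R]\le5\alpha n/g+o(1)$. By Markov's inequality, except with probability $10\alpha n/g+o(1)$, at least half of the lines have $R_i\ge R$. In that case $Z\ge5\alpha/4$, and the error exceeds $\alpha$ unless $E$ occurs. Hence $1\le\beta+\rho+10\alpha n/g+o(1)$.

For the second item, put $a=g/(2(n+1))$. By (5) and convexity,
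$$\mathbb E[Z]\to\frac12\int_0^1(1-t/g)^n\,dt\ge a\big(1-e^{-(n+1)/g}\big),$$
$$\limsup\mathbb E[Z^2]\le\frac12\int_0^g t(1-t/g)^n\,dt\le2a^2 .$$
By Cauchy–Schwarz, the expected error is at least $(1-1/M)\big(\mathbb E[Z]-\sqrt{\Pr[E]\,\mathbb E[Z^2]}\big)$. Letting $M\to\infty$ proves both items. ∎
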